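# Throughput in Semi-Asynchronous Networks with Packet Copying and Global Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Sender streams packets to a Receiver through a network of $n$ nodes with bounded memory, and an adversary chooses the active edge in every round. Bunn and Ostrovsky showed that the best on-line throughput is a factor $\Theta(n)$ below the off-line optimum. Their lower bound assumes that a packet leaves a node when it is sent. We ask what happens if the node may *keep a copy*. Copies consume memory, they are useless off-line, and we allow no coding.

Nevertheless, copying removes the polynomial barrier. In the semi-asynchronous model with global control (every node knows the past schedule), we give a deterministic protocol with competitive ratio
$$\exp\big(O(\log^{2/3}n\,(\log\log n)^{1/3})\big)=n^{o(1)}.$$
This holds for any memory bound of $C\ge n^2$ packets per node, the same on-line and off-line, with unrestricted computation. Without copying, the ratio remains linear even under global control.

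Copying cannot make the ratio constant: for every $C\geq 3$, even randomized protocols with global control have ratio $\Omega((\log n/\log\log n)^{1/4})$.

# 1 Introduction

A model for routing must say what a node can do with a packet. It may only pass the packet on, it may also duplicate it, or it may combine it with other packets. With one Sender, one Receiver and a schedule known in advance, the choice is immaterial, since the optimal throughput is a maximum flow. When the schedule is revealed on-line, the choice matters a great deal:

| Operations allowed | Off-line throughput divided by on-line throughput |
|---|---|
| Forwarding | $\Theta(n)$ [6] |
| Forwarding and copying | Unbounded, but $n^{o(1)}$ with global control and $C\ge n^2$ (this paper) |
| Random linear coding | $1$ with high probability, for oblivious schedules and ignoring coding headers [7] |

## 1.1 Previous Work

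<u>End-to-End Communication</u> The Slide protocol [1] moves packets from fuller nodes to emptier ones. The closest work to ours is that of Bunn and Ostrovsky [6]. They prove that Slide is $O(n)$-competitive under adversarial edge scheduling, and give a matching lower bound. That bound rests on a conservation identity for buffer contents [6, Claim A.3], which fails once packets are copied. We know of no earlier sublinear ratio without coding or extra memory, even with global control.

<u>Larger Buffers</u> Balancing protocols approach the off-line throughput when their buffers are much larger than the off-line ones [3, 4]. Here both sides have the same memory.

<u>Network Coding</u> Haeupler, Kim and Médard [7] show that random linear coding with finite buffers attains the time-expanded minimum cut with high probability, provided the schedule is independent of the coding coefficients.

<u>Replication</u> Copying is standard in delay-tolerant networks [5] and in token dissemination, where Augustine et al. [2] obtain a polynomial improvement with a centralized algorithm. Their problem is all-to-all completion time in an always-connected network with no memory bound.

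<u>Techniques</u> We borrow the height rule from Slide, recursive splitting along sparse cuts from [8], and expander pruning from [11]. Lemma A.4 is modelled on the cut-matching game [10], particularly its entropy analysis [9]. We prove the versions we need.

## 1.2 Motivation

When two nodes meet, a forwarding protocol must guess which of them will later get closer to the Receiver. The obvious remedy is to give the packet to both. But each copy displaces another packet, and after a few meetings one packet may occupy much of the network. The question is whether a protocol can hedge enough without spending its memory on duplicates.

Our starting point is that a packet stored at two distant nodes acts as an *option*. The protocol can decide later which node is responsible for it, and needs no active edge to do so.

## 1.3 Our Results

**Theorem 1 (Informal)** *With memory $C\ge3$, no on-line protocol that only forwards and copies packets has a competitive ratio independent of $n$.*

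**Theorem 2 (Informal)** *In the semi-asynchronous model with global control and memory $C\ge n^2$, a deterministic copying protocol is $n^{o(1)}$-competitive.*

Theorem 2 is our main result. We do not prove it for local control or for the fully asynchronous model of [6], and we make no claim about running time.

# 2 The Model

We use the semi-asynchronous model of [6, Section 4]. There are $n$ nodes, including a Sender $S$ with an unlimited stream of distinct packets and a Receiver $R$. The other nodes are *internal*, and each stores at most $C$ packets between rounds. In each round the adversary activates an edge between any two nodes, and each endpoint may send one packet to the other.

In a *forwarding* protocol, an internal node gives up any packet it sends. In a *copying* protocol it may keep the packet, and every copy counts towards the bound $C$. Packets may be erased, but never split or combined.

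Under *global control*, decisions may depend on the entire schedule so far, though not on its future. Only packets count against memory. Bookkeeping and computation are free.

For a finite schedule, let $\mathrm{ALG}$ be the number of distinct packets that reach $R$. Let $\mathrm{OPT}$ be the largest number achievable with the same memory when the schedule is known in advance.

**Definition 2.1.** A protocol is *$\rho$-competitive* if there is a function $g$ such that $\mathrm{OPT}\le\rho\cdot\mathrm{ALG}+g(n,C)$ for every schedule. For a randomized protocol, $\mathrm{ALG}$ is replaced by its expectation.

**Theorem 2.2.** *For $C\ge3$, every $\rho$-competitive copying protocol, even if randomized and with global control, has $\rho=\Omega((\log n/\log\log n)^{1/4})$.*

**Theorem 2.3.** *For all sufficiently large $n$ and all $C\ge n^2$, there is a deterministic copying protocol with global control that is $\exp(O(\log^{2/3}n\,(\log\log n)^{1/3}))$-competitive.*

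# 3 Lower Bounds on the Competitive Ratio

We first confirm that the linear bound of [6] survives global control and randomization. The argument also introduces our adversary.

**Proposition 3.1** (essentially [6]). *Forwarding protocols have ratio $\Omega(n)$.*

*Proof.* Arrange internal nodes in two columns and $L=\lfloor (n-2)/2\rfloor$ layers. A *meeting* is $C$ consecutive rounds on one edge. Initially every node meets $S$.

In each stage, the two nodes of every layer meet. A fair coin then shifts one column up a layer and the other down. The node in layer $L+1$ meets $R$ and fills the vacancy in layer $L$. The node in layer $0$ meets $S$ and fills the vacancy in layer $1$. Off-line, we keep the rising column full and deliver $C$ packets per stage.

On-line, sum the squared layer numbers of all stored packets. The shift adds at most $2LC$ in expectation, and refilling layer $1$ adds at most $C$. Each delivery removes $(L+1)^2$. So the ratio is at least $(L+1)^2/(2L+1)$. ∎

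Copying defeats this adversary, because a meeting can place a packet in both columns. We therefore use many columns, arranged so that nearby copies shift by similar amounts.

*Proof of Theorem 2.2.* For even $k$, let $G=\mathbb Z_{2k}^k$, $\tau=\lceil\sqrt k\rceil$ and $L=3\tau k$. Take the largest such $k$ with $|G|L\le n-2$, so that $k=\Theta(\log n/\log\log n)$. Place one node at each position of $G\times\{1,\dots,L\}$.

Define a random function
$$f(x)=\|\langle\xi,x\rangle+\phi\|-k/2,$$
where $\xi\in\{\pm1\}^k$ and $\phi\in\mathbb Z_{2k}$ are uniform and independent, and $\|\cdot\|$ is the distance to $0$ in $\mathbb Z_{2k}$. Then
$$|f|\le k/2,\qquad \mathbb E f(x)=0,\qquad f(x\pm\xi)=-f(x),\qquad \sum_x|f(x)|=|G|k/4 .$$
If $x$ and $y$ differ by at most $4$ in each coordinate, then $\mathbb E(f(x)-f(y))^2\le16k$.

**The schedule.** Initially every node meets $S$. A *sweep* goes through $i=1,\dots,k$ and lets all pairs $\{x,x+e_i\}$ meet within every layer. Each stage has three steps.

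1. Perform two sweeps.
2. Draw a fresh $f$, and relabel each position $(x,j)$ as $(x,j+f(x))$.
3. Nodes above layer $L$ meet $R$ and fill the vacancies in the top $k/2$ layers. Nodes below layer $1$ meet $S$ and fill the vacancies in the bottom $k/2$ layers.

The numbers match in Step 3 because $\sum_xf(x)=0$.

**Off-line throughput.** Call $\lfloor C/3\rfloor$ packets a batch. Between the two sweeps, every node holds one batch. During the second sweep, move the batch at $x$ to $x+\xi$ whenever $f(x)<0$, one coordinate at a time. No node ever holds more than one stationary and two moving batches.

Nodes now hold two, one or zero batches according as $f$ is positive, zero or negative. Steps 2 and 3 preserve this pattern if we empty the nodes that meet $R$ and give two batches to those that meet $S$. The next sweep undoes the moves. Each stage delivers $\sum_x|f(x)|$ batches, which is $\Omega(kC|G|)$ packets.

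**On-line throughput.** After a node meets $S$, each copy it stores founds a new *family*. A copy made by an internal node belongs to the family of its original. A family is *spent* once one of its copies lies above layer $L$. We ignore copies in spent families and copies sent by $R$. The number of distinct packets delivered is at most the number of spent families.

Let $g_t$ be a sum of $t$ independent copies of $f$. A family occupying the set of positions $A$ has potential
$$\Psi(A)=\frac1\tau\sum_{t=0}^{\tau-1}\psi_t(A),\qquad \psi_t(A)=\mathbb E\max\Big(0,\ \max_{(x,j)\in A}\big(j-\tau k+g_t(x)\big)\Big).$$
Since $|g_t|\le\tau k/2$, a family founded in Step 3 has potential $0$, and a family being spent has potential at least $L/2$.

Let $A$ be a family's set after Step 1. Each of its copies descends from a copy that began the stage in the same layer, within distance $4$ in each coordinate. So Step 1 raised $\Psi$ by at most $4\sqrt{k\tau}\,|A|$. The fresh $f$ is independent of $A$, so Step 2 raises $\Psi$ in expectation by
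$$\frac{\psi_\tau(A)-\psi_0(A)}{\tau}\le\frac1\tau\sum_{(x,j)\in A}\mathbb E|g_\tau(x)|\le\frac{k|A|}{2\sqrt\tau}.$$
Both bounds are $O(k^{3/4}|A|)$, and the sizes $|A|$ sum to at most $CL|G|$. Hence, apart from a fixed initial term, the expected number of spent families is $O(k^{3/4}C|G|)$ per stage. The ratio is $\Omega(k^{1/4})$. ∎

# 4 An On-line Global Control Protocol

Slide loses throughput when off-line packets descend from full nodes to empty ones in steps too small to trigger a transfer. We add *links*: small groups of packets stored at two nodes, which are used up as soon as the heights of those nodes differ enough.

The protocol keeps creating links between sets of nodes that are not yet well linked. This cannot go on for long unless many links are used up, and each one used moves a packet downhill. Creating links is itself a transport problem, but over much shorter paths, so we solve it recursively.

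## 4.1 Description of the Protocol

**Parameters.** Logarithms are binary. Put
$$\lambda=\lceil\log n\rceil,\quad b=2^{\lceil\lambda^{1/3}\log^{2/3}\lambda\rceil},\quad D=\lceil(\lambda/\log\lambda)^{1/3}\rceil,\quad B=2^{\lceil3\lambda/D\rceil},\quad s^*=\lceil\log_bn\rceil,\quad J=5\lambda b .$$
In terms of a unit $c$, put
$$r=25J^2\lambda c,\qquad H=22Br,\qquad M_{d,s}=8H(5\lambda)^sb^{7d}.$$
The ratio $\mu=M_{D,s^*}/c$ does not depend on $c$. Set $\beta=14\mu$ and $c=2n\beta$. Then
$$\log\beta+D\log b=O(\lambda^{2/3}\log^{1/3}\lambda).\tag{1}$$
For large $n$ we have $s^*\le\lambda\le b/5$, $J\le b^2$ and $\beta^2\le n$.

**Exchangers.** An *exchanger* of depth $d$ and order $s$, where $1\le s\le s^*$, has at most $b^s$ internal nodes as members. Each member owns and stores exactly $M=M_{d,s}$ *tokens*, which are opaque groups of packets. A token is colored red or blue on entering the exchanger, and keeps its color until it leaves.

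The *height* $h(v)$ is the number of red tokens that $v$ owns, minus $M/2$. A *transfer* between two members whose heights differ by at least $c$ passes a red token to the lower one and a blue token to the higher one.

An exchanger handles three kinds of events.

- **Join.** A new member brings $M$ tokens, of which half are colored red.
- **Offer.** A colored token is offered at a member $v$. A red offer is refused if $h(v)=H$, and a blue offer if $h(v)=-H$. Otherwise $v$ takes the token and returns one of the opposite color. This is a *trade*.
- **Contact.** Two members communicate, and make one transfer if their heights differ by at least $c$.

When an exchanger is *closed*, its members take back the tokens they then own. An exchanger of depth $0$ does nothing else. The remaining rules apply for $d\ge1$.

**Bundles.** A *live bundle* consists of two red and two blue tokens. The node that packs it is its *home*. It also has a *holder*, initially the home. Both store all four tokens, and each owns one token of each color. A *blank bundle* has no home, and consists of one red and one blue token owned by its holder.

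To *dissolve* a bundle, its nodes keep the tokens they own and erase the others. To *fire* a live bundle whose home and holder differ in height by at least $c$, give both red tokens to the lower node and both blue tokens to the higher one. This destroys the bundle and makes a transfer without using an edge.

Tokens chosen for packing, for a transfer at a contact, or for return in a trade are always *loose*, meaning not in a bundle.

**Levels.** There are nested sets $Z_s\supseteq\dots\supseteq Z_1\supseteq Z_0=\emptyset$, where $Z_s$ is the set of members and $|Z_i|\le b^i$. Level $i\ge1$ has parameters
$$Q_i=b^3M_{d-1,i},\qquad\gamma_i=Q_i/J .$$
It keeps a multigraph of *links* on $Z_i$. A link is a live bundle whose holder no longer changes, viewed as an edge between home and holder.

The level runs in *phases*, each of which begins by setting up the following.

1. **Classes.** Start with $Z_i$ as one part. While some part $K$ has a subset $U$ with $|U|\le|K|/2$ and fewer than $\gamma_i|U|$ links to $K\setminus U$, split off $U$. The final parts are the *classes* of the phase, and are named by distinct $\lambda$-bit strings. Each class has a *core*, initially the whole class.
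2. **Children.** For $1\le j\le\lambda$ and $\sigma\in\{0,1\}$, open an exchanger $E_{j,\sigma}$ of depth $d-1$ and order $i$. Its tokens are bundles of the parent, and a bundle's holder is its owner in the child. Every node of $Z_i$ joins with blank bundles.
3. **Hands.** Every node of $Z_i$ sets aside a *hand* of $c$ blank bundles, and is declared *free*.

A node that enters $Z_i$ during a phase becomes a singleton class with a new name, and performs Steps 2 and 3. A child always exchanges one bundle for another, so its transfers do not affect heights or token counts in the parent.

A bundle *has class $K$* if it is live and its home lies in the core of $K$. All other bundles have no class.

**Settling.** To *settle*, apply the following rules at all levels for as long as possible.

- Fire any link or live hand bundle whose two nodes differ in height by at least $c$. Replace a fired hand bundle with a new blank.
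- If a subset $U$ of a level-$i$ core contains at most half of it, and has fewer than $\gamma_i|U|/6$ links to the rest of the core, *prune* $U$ from the core.

Settling terminates, since firing lowers $\sum_v h(v)^2$. The exchanger settles at the end of every event.

**Processing a contact $\{u,v\}$.** Make the transfer, if any. Pass the contact to every child that has both nodes as members, and settle. Then go through all levels $i$, all $z\in\{u,v\}\cap Z_i$ and all children $E_{j,\sigma}$ of level $i$, making the following offers at $z$. Stop altogether as soon as one is accepted.

- **Red offer.** If $z$ is free and bit $j$ of its class is $\sigma$, it offers a new live bundle with home $z$ as a red token. If refused, the bundle is dissolved. If accepted, the returned bundle becomes a link when it is live, and is dissolved when it is blank.
- **Blue offer.** If the hand of $z$ contains a bundle with no class, or with a class whose bit $j$ is not $\sigma$, then $z$ offers it as a blue token. If accepted, the returned bundle takes its place in the hand.

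**Ending phases.** After $Q_i$ accepted red offers in a phase, a node is no longer free at level $i$. If it is the $b^{i-1}$-th such node, the phase is *complete*. Otherwise the node enters $Z_{i-1}$. Thus $Z_{i-1}$ consists exactly of the nodes of $Z_i$ that are not free.

When a phase ends, its children are closed, all its bundles except links are dissolved, and a new phase begins. Every $J$ complete phases form a *complete epoch*, at the end of which the level's links are dissolved too.

Whenever level $i+1$ begins a phase, level $i$ is *restarted*. Its phase is ended, its links are dissolved, $Z_i$ is emptied, and a new epoch begins. Closing an exchanger closes its children and dissolves its bundles.

**The protocol.** On the edge $SR$, always send a fresh packet. Deal the rounds of each other edge cyclically to
$$w=\lceil C/(n\beta^2)\rceil$$
independent *lanes*. Within a lane, divide the rounds of each edge into blocks of $\beta$, and call the first round of a block a *contact*.

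Each lane runs one exchanger of depth $D$ and order $s^*$. Its tokens are single packets or empty placeholders, and all internal nodes initially join with placeholders.

- A contact between internal nodes is passed to the exchanger.
- At a contact with $S$, a fresh packet is offered as red. Any returned token is discarded.
- At a contact with $R$, a placeholder is offered as blue. Any returned packet is sent to $R$.

## 4.2 Competitive Analysis

**Lemma 4.1.** *The protocol can be executed with one packet per direction per round, and at most $C$ packets per node.*

A *state* of an exchanger is its configuration after an event. A *trip* starts with a refused offer at a member, follows contacts in chronological order, and ends with a refused offer of the opposite color at the node it has reached. Its *length* is its number of contacts. A set of trips is *admissible* if no contact is used twice and no node is occupied by more than $c$ trips in any state.

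**Lemma 4.2.** *Let $\rho_d=b^{11(d+1)}$. If an exchanger of depth $d$ and order $s$ has made $T$ trades, every admissible set of trips of length at most $B^d$ has size at most $\rho_d(T+M_{d,s}b^s)$.*

**Lemma 4.3.** *Suppose an off-line protocol delivers $N$ packets through internal nodes. Then each lane has at least $N/(2w\beta)-2nc$ chronological walks from $S$ to $R$ along its contacts, with the following properties. Each walk uses at most $4nc$ internal contacts, no contact is used twice, and no internal node is occupied by more than $c$ walks at once.*

Lemma 4.2 is proved in Appendix A, and the other two in Appendix B.

*Proof of Theorem 2.3.* Suppose a lane has made $T$ trades and delivered $A$ packets. At most $T$ of the walks in Lemma 4.3 begin or end with an accepted offer. The others form an admissible set of trips, of length at most $4nc\le n^3\le B^D$. So
$$\frac{N}{2w\beta}-2nc\le T+\rho_D(T+\mu cb^{s^*}).$$
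Every blue trade delivers a new packet, unless it returns one of the at most $n\mu c/2$ initial red placeholders. Red trades outnumber blue ones by at most $nH$. Hence $T\le2A+2n\mu c$.

Summing over the lanes, and noting that the edge $SR$ is used optimally, gives
$$\mathrm{OPT}\le8\beta\rho_D\cdot\mathrm{ALG}+n^{O(1)}C .$$
The theorem follows from (1). ∎

# 5 Conclusion

With global control and $C\ge n^2$, permission to copy packets lowers the competitive ratio from linear to $n^{o(1)}$, but not to a constant. It remains open whether the optimal ratio is polylogarithmic, and whether copying gives a sublinear ratio under local control.

# Appendix

## A Formal Proof of Lemma 4.2

Fix an exchanger of depth $d$ and order $s$. Let $T$ count its trades and $X$ its transfers, including firings but not the transfers inside its children. Let $V\le2X+T$ be the total variation of all its heights. The *gap* of a transfer is the height difference just before it.

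### A.1 Preliminary Lemmas

**Lemma A.1.** *The gaps of all transfers sum to at most $2HT$. In particular, $X\le2HT/c=1100J^2\lambda BT$.*

*Proof.* Heights start at $0$ and stay in $[-H,H]$. A trade raises $\sum_vh(v)^2$ by at most $2H$. A transfer with gap $g\ge c\geq 2$ lowers it by $2g-2\ge g$. ∎

Fix an admissible set of $W$ trips of length at most $B^d$. An *arrival* of a trip is one of its contacts together with the node reached. The height of the arrival is that node's height in the resulting state. A *segment* is a run of consecutive arrivals whose first and last heights differ by at least $10r$. Its length is its number of arrivals minus one.

**Lemma A.2.** *All but at most $14T$ of the trips contain $2B$ disjoint segments.*

*Proof.* For each trip, list its starting height, its arrival heights and its final height. The first and last entries differ by $2H$. Consecutive entries differ by at most $c$ plus an *excess*, which has two sources:

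- the height difference across the contact used, if it is at least $c$, in which case it is the gap of a transfer;
- the change of height, during each event, of the node that the trip occupies after that event.

By admissibility and Lemma A.1, the total excess over all trips is at most $2HT+cV\le7HT$. So at most $14T$ trips have excess greater than $H/2$.

Cut the arrivals of any other trip greedily into $p$ shortest possible segments and a remainder. Each piece, with its connecting steps, changes the height by at most $10r+2c\le11r$ plus its excess. Therefore $2H\le11r(p+1)+H/2$. Since $H=22Br$, we get $p\ge3B-1\ge2B$. ∎

For $d=0$, trips have length at most $1$, so $W\le14T$. This is the base case of Lemma 4.2.

From now on let $d\ge1$, and assume Lemma 4.2 at depth $d-1$ for every order. A trip has fewer than $B$ disjoint segments of length greater than $B^{d-1}$. We can therefore fix a collection $\mathcal S$ of disjoint segments, each of length at most $B^{d-1}$, with
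$$|\mathcal S|\ge B(W-14T).\tag{2}$$

### A.2 Lemmas Regarding Phases

When level $i$ is fixed, write $m=b^i$, $Q=Q_i$, $\gamma=\gamma_i$, $M'=M_{d-1,i}$ and $a=a_i=Qm$. Note that $a_{i+1}=Ja_i$.

The links created in one phase have maximum degree at most $2Q$. So the link graph always has maximum degree at most $2JQ$.

**Lemma A.3.** *In any phase of level $i$:*

1. *At most $\gamma m\lambda$ of the initial links join different classes.*
2. *If $x$ links fire, at most $12x/\gamma$ nodes are pruned.*
3. *In every state, a node with a hand bundle of class $K$ is within $r$ in height of every node in the core of $K$.*

*Proof.* For Statement 1, charge each split at rate $\gamma$ to the nodes on its smaller side. A node is charged at most $\lambda$ times.

For Statement 2, suppose $x_K$ links fire inside class $K$. Let $U$ be the set pruned from $K$ when it first exceeds $|K|/2$ in size, or at the end of the phase if it never does. Then $|U|\le3|K|/4$, so at least $\gamma|U|/3$ initial links join $U$ to $K\setminus U$. By the pruning rule, there are at most $\gamma|U|/6+x_K$ such links. Hence $|U|\le6x_K/\gamma$. The final pruned set has size at most $2|U|$.

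For Statement 3, any set $U$ containing at most half of a core has at least $\gamma|U|/(12JQ)=|U|/(12J^2)$ neighbors in the rest of the core. Balls therefore double every $12J^2$ steps until they contain more than half of the core. So the core has diameter at most $24J^2\lambda$. After settling, heights differ by less than $c$ across every link and every live hand bundle. ∎

**Lemma A.4.** *A complete epoch of level $i$ contains at least $a/(13J)$ firings at that level.*

*Proof.* Suppose $x$ links and $x'$ hand bundles fire. The epoch has at least $JQm/b=5\lambda a$ accepted red offers. We classify the bundles that they return.

*Blanks.* The number of blanks made in the epoch is at most $J(2\lambda M'+c)m+x'\le\lambda a+x'$.

*Live bundles whose home is in the recipient's class.* Such a bundle was blue in the child, so it had no class when it was offered. Its home had therefore been pruned. By Lemma A.3, there are at most $12Qx/\gamma=12Jx$ of these.

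Every other returned bundle becomes a link between different classes of its phase. At most $x$ of these links fire. Among the rest, at most $J\gamma m\lambda=\lambda a$ join different classes in some later phase of the epoch, again by Lemma A.3.

To count the remaining links, let $P_t$ be the common refinement of the class partitions of phases $t,\dots,J$, and let $P_{J+1}$ have a single part. A node counts as a singleton in phases before it joined. A remaining link created in phase $t$ lies within a part of $P_{t+1}$, but joins two parts of $P_t$. So for one of its endpoints, the size of the part at least halves on passing from $P_{t+1}$ to $P_t$. This happens at most $\lambda$ times to each node, and each occurrence accounts for at most $2Q$ links. There are thus at most $2\lambda a$ remaining links.

Altogether, $5\lambda a\le4\lambda a+x'+(12J+1)x$, and the lemma follows. ∎

**Lemma A.5.** *If level $i$ has begun $p_i$ phases, then $p_ia_i\le M_{d,s}b^s+13J^2X$.*

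*Proof.* Put $p_{s+1}=1$ and $a_{s+1}=Ja_s$. Level $i$ is started $p_{i+1}$ times, and each start leads to at most one incomplete epoch. If level $i$ has $x_i$ firings, Lemma A.4 gives $p_i\le J(p_{i+1}+13Jx_i/a_i)$. Equivalently,
$$p_ia_i\le p_{i+1}a_{i+1}+13J^2x_i .$$
Now iterate, using $\sum_i x_i\le X$ and $Ja_s\le M_{d,s}b^s$. ∎

### A.3 Counting Segments

In one phase, the children accept at most $a$ red offers in total. Each child accepts at most $M'm/2$ more blue offers than red ones. If $T_E$ counts the trades of child $E$, it follows that
$$\sum_E(T_E+M'm)\le2a+3\lambda M'm\le3a.\tag{3}$$

**Lemma A.6.** $|\mathcal S|\le17\rho_{d-1}\sum_{i=1}^sp_ia_i+sV$.

*Proof.* We charge each segment to a phase, using the first case that applies.

**Case 1: a child accepts an offer at one of the segment's contacts.** Charge the segment to that child's phase. By (3), a phase is charged at most $3a$ times.

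For any other segment, let $i$ be the least level such that every arrival is at a node then in $Z_i$. Since $Z_0=\emptyset$, we have $i\ge1$. By minimality, some arrival is at a node $y$ that is free at level $i$.

**Case 2: a phase of level $i$ ends between the first and last arrivals.** Charge the first such phase. In its last state, the trip occupies a node of $Z_i$. So a phase is charged at most $cm\le a$ times.

Each remaining segment lies within one phase of level $i$. Let $K$ be the class of $y$.

**Case 3: at some arrival, the node $z$ has a hand bundle that is not of class $K$.** If that bundle has a class, let $j$ be a bit in which the class differs from $K$. Otherwise choose $j$ arbitrarily. Let $\sigma$ be bit $j$ of $K$.

As Case 1 does not apply, $E_{j,\sigma}$ refused a red offer at the arrival at $y$, and a blue offer at the arrival at $z$. The part of the segment between these offers, in whichever order they occur, is a trip of that child of length at most $B^{d-1}$. The trips so obtained for any one child are admissible, being disjoint pieces of admissible trips. By induction and (3), a phase is charged at most $3\rho_{d-1}a$ times.

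**Case 4: at every arrival, the node's entire hand has class $K$.** Cores only shrink and are never empty. Let $g_K$ be the height of a fixed node that stays in the core of $K$ throughout the phase. *Mark* the first state in which $K$ exists, and each later state in which $g_K$ differs by at least $4r$ from its value at the previous mark.

By Lemma A.3, $g_K$ changes by at least $8r$ between the segment's first and last arrivals. Hence a mark $t$ of $K$ occurs during the segment.

A *loss* at a node occurs when one of its hand bundles with a class is traded, is fired, or loses its class. By (3), and since at most $a$ live bundles enter the children, the phase has at most $4a$ losses.

For each node, cut its states in the phase greedily into maximal intervals, called *stints*, within which it has fewer than $c$ losses and height variation less than $r$. If $V'$ is the total height variation within the phase, the number of stints is at most
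$$m+4a/c+V'/r .$$

Suppose that in some state of a stint the entire hand has class $K$. One of these bundles remains in the hand, with class $K$, for the rest of the stint. So this can happen for only one class per stint. Moreover, by Lemma A.3, $g_K$ stays in an interval of length $3r$ for the rest of the stint. Thus, from the first such state onwards, the stint contains at most one mark of $K$.

Now let $z$ be the node that the trip occupies in state $t$, and consider the stint of $z$ in which the trip made that arrival. If the stint ends before $t$, the trip occupies $z$ in the stint's last state. Otherwise the trip occupies $z$ at the unique mark just described. By admissibility, each stint accounts for at most $2c$ segments. The phase is therefore charged at most
$$2c\,(m+4a/c+V'/r)\le10a+V'$$
times.

In total, a phase is charged at most $17\rho_{d-1}a+V'$ times. At each level, the values $V'$ sum to at most $V$. ∎

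*Proof of Lemma 4.2.* By (2) and Lemmas A.5 and A.6,
$$B(W-14T)\le17\rho_{d-1}s\,(M_{d,s}b^s+13J^2X)+s(2X+T).$$
Substitute $X\le1100J^2\lambda BT$ and divide by $B$. This gives
$$W=O(\rho_{d-1}s\lambda J^4)\,(T+M_{d,s}b^s),$$
with an absolute implied constant. We have $s\lambda J^4\le b^{10}$, and $b$ exceeds that constant for large $n$. So $W\le\rho_d(T+M_{d,s}b^s)$. ∎

## B From Exchangers to Rounds

### B.1 Proof of Lemma 4.1

**Loose tokens.** At level $i$, a node is the home of at most $JQ_i$ bundles. It holds at most $JQ_i$ links, and at most $c+2\lambda M_{d-1,i}\le Q_i$ other bundles. Over all levels it is thus involved in at most $3sJQ_s\le M/4$ bundles. Hence it has at least $M/2-H-M/4\ge H$ loose tokens of each color, and it stores at most $2M$ tokens for this exchanger.

**Bandwidth.** At $e$ generations below a lane's top exchanger there are at most $(2\lambda^2)^e\le b^{2e}$ open exchangers, and their tokens contain at most $4^e$ packets. Data crosses an internal edge only in a transfer at a contact, and each exchanger makes at most one such transfer per contact. So a contact moves at most
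$$\sum_{e=0}^D(4b^2)^e\le b^{3D}\le\beta$$
packets in each direction. Queue these at the sending node, and send them during the contact's block.

**Packets in transit.** Call a token *pending* while some of its packets are still queued for its owner. At most $n\beta$ packets are queued for any node in a lane, and distinct tokens of one exchanger contain distinct packets. So a node has at most $n\beta\le H-2$ pending tokens in any exchanger.

Whenever the protocol chooses a loose token, it can therefore choose one that is not pending. Then every packet is present when it is queued, traded or packed. In particular, links and live hand bundles are complete at both home and holder, so firing needs no communication. Closing a child may leave pending tokens in its parent, and the same bound covers these.

**Memory.** In one lane, a node stores at most
$$\sum_{e=0}^Db^{2e}4^e\cdot2\mu c\,b^{-7e}+n\beta\le3\mu c+n\beta\le n\beta^2/2$$
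packets, including its queues. Since $C\ge n^2\ge n\beta^2$, we have $w\le2C/(n\beta^2)$. All lanes together use at most $C$. ∎

### B.2 Proof of Lemma 4.3

For each of the $N$ packets, keep only the chain of copies leading to its first arrival at $R$, starting from that chain's last departure from $S$. Orient every edge, away from $S$ and towards $R$ where applicable. Let $F_e(t)$ be the net number of crossings of edge $e$ by round $t$. It changes by at most $1$ in each round of $e$.

**Rounding.** Fix a lane. Let $G_e(t)=\lfloor F_e(t')/(w\beta)\rfloor$, where $t'$ is the lane's latest contact on $e$ up to round $t$. Before the first contact, let $G_e(t)=0$.

Consecutive contacts are $w\beta$ rounds of $e$ apart. So $G_e$ changes only at contacts, changes by at most $1$, and satisfies $|G_e-F_e/(w\beta)|\le2$. It is nondecreasing on edges at $S$ or $R$.

Start with $2n$ *pebbles* at each internal node, and move a pebble across $e$ whenever $G_e$ changes. The number of pebbles at an internal node stays between $0$ and $C/(w\beta)+4n\le c$. The number that reach $R$ is
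$$Y\ge N/(w\beta)-2n .$$

**Shortening.** Consider all pebble schedules with the same start and the same moves at $S$ and $R$, with at most one move per contact and at most $c$ pebbles per node. Choose one with the fewest internal moves.

Fill each internal node up to $c$ objects with *holes*. An internal move swaps a pebble and a hole. A move from $S$ replaces a hole with a new pebble, and a move to $R$ replaces a pebble with a new hole.

The same pebble and hole are never swapped twice. Otherwise we could delete both swaps and let the two objects take each other's places in between. Every other object keeps its trajectory. Omitting any resulting swaps of two pebbles or two holes then leaves a valid schedule with fewer moves.

There are at most $Y+nc$ moves from $S$, so at most $2(Y+nc)$ objects ever exist. Each coexists with fewer than $nc$ others when it is created. Hence there are at most $2nc(Y+nc)$ internal moves, and at most $(Y+nc)/2$ pebbles make more than $4nc$ of them.

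At least $Y-nc$ of the pebbles that reach $R$ came from $S$. Discarding those with long walks leaves at least
$$Y/2-3nc/2\ge N/(2w\beta)-2nc$$
walks with the required properties. ∎
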